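# The Complexity of Unsupervised Federated Learning: Gaussian Mixtures with Rank-Deficient Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated EM algorithms learn a mixture model from tasks that share its components and differ in their mixture proportions. Their theory assumes a good initialization, and so leaves open the cost of learning from scratch. We bound this cost for mixtures of $R$ Gaussians with arbitrary covariances, no separation, and arbitrary proportions. If the matrix of proportions has corank less than $s$, each task can learn its distribution to total variation error $\varepsilon$ in time $(dRB/\varepsilon)^{O(s^2)}$, where $B$ bounds the parameters. The only further factor is a fixed polynomial in the number of tasks and the conditioning of that matrix. Any fraction of the tasks may be outliers. For a common unknown covariance the exponent improves to $O(s)$, which is optimal among statistical query algorithms. The result includes the classical one-task problem, for which it gives time $(dRB/\varepsilon)^{O(R^2)}$. The main tool is a differential operator that isolates one Gaussian from $s-1$ others, with a norm bound that is uniform as components collide.

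## 1 Introduction

Federated learning trains models on data that stay with their owners. When the data are unlabeled, a standard model gives each task a mixture of shared components with its own proportions (Marfoq et al., 2021; Wu et al., 2023). Tian, Weng and Feng (2024) asked when federation beats local learning in this model, and answered in terms of the estimation error of a well-initialized gradient EM. We study the same question in terms of running time, with no initialization. The answer is governed by the number of directions in which the proportions *fail* to vary across tasks.

We first fix notation. Distributions are identified with their densities, and $\mathrm{TV}$ is total variation distance. We write $[K]=\{1,\dots,K\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The $j$-th largest singular value of a matrix is $\sigma_j$. The marginal of $Q$ on $x_{\le t}=(x_1,\dots,x_t)$ is $Q_{\le t}$. For $B\ge2$,
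$$\mathcal G_B=\{N(\mu,\Sigma)\text{ on }\mathbb R^d:\ \|\mu\|_2\le B,\ B^{-1}I\preceq\Sigma\preceq BI\}.$$
An operator $\sum c_{\alpha\beta}x^\beta\partial^\alpha$ has *degree* $\max(|\alpha|+|\beta|)$ and *norm* $\sum|c_{\alpha\beta}|$. The accuracy is $\varepsilon\le1/2$, and $L=dRB/\varepsilon$. The constants $c,C$ and those in $O(\cdot)$ are absolute. Running time counts real arithmetic operations, elementary functions, and uniform or Gaussian draws.

## 2 Federated Learning on Mixtures of Gaussians

### 2.1 Problem Setting

There are $K$ tasks with $n$ observations each. For an unknown set $S\subseteq[K]$, the observations are independent, and those of task $k\in S$ have density
$$Q^{(k)}=\sum_{r=1}^R w^{(k)}_rG_r,\qquad G_r=N(\mu_r,\Sigma_r).$$
The data of the *outlier tasks* $[K]\setminus S$ have an arbitrary joint distribution, independent of the data in $S$. Proportions may vanish, so components may be private to some tasks.

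Let $\mathbf W=(w^{(k)}_r)\in\mathbb R^{S\times R}$. Its *corank* is $R-\operatorname{rank}\mathbf W$. Identical tasks have corank $R-1$. The corank is positive whenever there are fewer tasks than components, or two components always occur in the same ratio.

Without separation, the parameters cannot be estimated from polynomially many observations (Moitra and Valiant, 2010). Our goal is therefore a density $\widehat Q$ that can be evaluated and sampled, with $\mathrm{TV}(\widehat Q,Q^{(k)})\le\varepsilon$. We ask for four properties.

1. **Global validity:** no initialization, label alignment or separation is needed.
2. **Adaptability:** the algorithm exploits any useful set $S$ without being told which it is.
3. **Robustness:** the fraction of outlier tasks is unrestricted.
4. **Locality:** tasks release only averages of bounded statistics.

### 2.2 Related Works

**Federated mixtures:** Tian, Weng and Feng (2024) prove finite-sample rates for federated gradient EM with similar parameters and fewer than one third outlier tasks. Tian, Li and Avella Medina (2026) study optimal rates under task contamination. Closest to our question, Lee, Gilad-Bachrach and Caruana (2013) show that samples with different proportions reveal the span of the means. They also recover disjoint supports, given a suitable classifier. Rabani, Schulman and Swamy (2014) and Vandermeulen and Scott (2015) study groups of observations drawn from a single component.

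**Algorithms for one mixture:** For fixed $R$, general Gaussian mixtures are learnable in polynomial time (Moitra and Valiant, 2010; Belkin and Sinha, 2010; Bakshi et al., 2022). The known bounds for these methods grow at least doubly exponentially in $R$. Chen, Kontonis and Shah (2025) avoid this growth for bounded $B$, in time $d^{\mathrm{poly}(R/\varepsilon)}$. A recent preprint (arXiv:2612.38154) also treats general covariances, given a lower bound on the weights. Polynomial dependence on $R$ has been obtained for location mixtures and for regressions with standard Gaussian covariates (Diakonikolas and Kane, 2025; Do and Dao, 2026; Cao, Qi and Wang, 2027). For mixtures of binary product distributions, Chen and Moitra (2019) obtain the exponent $O(R^2)$.

**Hardness:** With unknown covariance, statistical query algorithms need complexity $d^{\Omega(R)}$ (Diakonikolas, Kane and Stewart, 2017). Lattice assumptions also exclude polynomial time (Bruna et al., 2021). Our lower bound adapts the first construction to many tasks.

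**Techniques:** Liu and Moitra (2021) use differential operators to eliminate Gaussian components one at a time. We eliminate them together with Wronskians, which keeps the degree quadratic. Our boosting loop is that of Trevisan, Tulsiani and Vadhan (2009) and Hébert-Johnson et al. (2018), with low-degree tests as in Gopalan et al. (2022). Training on the learner's own rollouts follows Ross, Gordon and Bagnell (2011). Kakade et al. (2023) and Liu and Moitra (2024) control errors in sequential density estimation through conditional queries, which are not available here.

### 2.3 A Federated Boosting Algorithm

Fix the target task $k$. Algorithm 1 builds $\widehat Q=\prod_t\nu_t(x_t\mid x_{<t})$ one coordinate at a time. It uses three constructions, whose numerical parameters are set in the appendix.

**Lifted observations.** Choose task $l$ with probability $p_l=\frac12\mathbf 1\{l=k\}+\frac1{2K}$, and draw one of its observations $x^0$ uniformly, with replacement. Put $x=x^0+h\xi$ with $\xi\sim N(0,I)$, and $z=(x,\xi)/b_*$. Attach the label vector $y\in[-1,1]^J$ with entries
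$$y_1=1,\qquad y_2=\mathbf 1\{l=k\},\qquad \mathbf 1\{l=l',\ \|z\|_\infty\le1\}\,z^\alpha\quad(l'\in[K],\ |\alpha|\le CD).$$
Here $D=s^2$, or $D=s$ for a common covariance. Let $\bar Q$ be the law of $x$.

**Hybrids.** Let $\gamma=N(0,b^2)$. At stage $t$, set $\nu_t=\gamma$ provisionally, and let $\nu=\prod_{u\le t}\nu_u$. For $u\le t$ and $\theta\in\{0,1/M,\dots,1\}$, define a random map into $\mathbb R^t$ as follows:

- keep $x_{<u}$;
- replace $x_u$ by $\theta x_u+\sqrt{1-\theta^2}\,\xi'$, where $\xi'\sim\gamma$;
- generate the remaining coordinates from $\nu_{u+1},\dots,\nu_t$.

List these maps in lexicographic order of $(u,\theta)$ as $\mathcal C_1,\dots,\mathcal C_T$, so that $T=t(M+1)$. Let $\mathcal C_0$ ignore its input and sample from $\nu$. Write $F^{[i]}$ for the image of a measure $F$ under $\mathcal C_i$, and put
$$\pi=\tfrac13\nu+\tfrac13\bar Q^{[T]}+\tfrac1{3T}\sum_{i=1}^T\bar Q^{[i]}.$$
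Define functions $f_{i,j}$ by
$$\int\psi f_{i,j}\,d\pi=\mathbb E[y_j\,\psi(\mathcal C_i(x))]\quad\text{for all bounded }\psi.\tag{1}$$
They satisfy $|f_{i,j}|\le3T$. The algorithm maintains estimates $\widehat f_{i,j}$.

**Tests.** Let $\mathcal B=[-b\log M,b\log M]^t$. The *features* are the constant $1$, the functions $\kappa\gamma(x_u)/\nu_u(x_u\mid x_{<u})$, and $\mathbf 1_{\mathcal B}$ times the monomials of degree at most two in $x/(b\log M)$. The *tests* are $\mathbf 1\{\widehat f_{0,1}<\zeta\}$ and all products $\phi\phi'\widehat f_{i,j}/(3T)$ with features $\phi,\phi'$. Features and tests are bounded by one.

> **Algorithm 1**
>
> **Input:** target $k$, budget $(s,\sigma)$, and $R,B,\varepsilon$.
>
> **For** $t=1,\dots,d$:
>
> 1. Set every $\widehat f_{i,j}=0$.
> 2. *Local update:* using (1) and fresh draws, the tasks estimate $\int\psi(f_{i,j}-\widehat f_{i,j})\,d\pi$ to within $\delta/4$, for all $i,j$ and all tests $\psi$.
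> 3. *Central update:* if some estimate exceeds $3\delta/4$ in absolute value, add $\pm\delta\psi/2$ to that $\widehat f_{i,j}$, with the sign of the estimate. Clip the result to $[-3T,3T]$ and return to step 2.
> 4. Put $\widehat\rho=\widehat f_{T,2}/[p_k(\widehat f_{0,1}\vee\zeta)]$. Split $[-b_0,b_0]$ into cells of width $\Delta$, and fix a uniformly random point $z_c$ in each.
> 5. Let $\nu_t(\cdot\mid x_{<t})$ be $\kappa\gamma$ plus $1-\kappa$ times the histogram with cell masses proportional to $\widehat\rho(x_{<t},z_c)_+\gamma(z_c)$. If these all vanish, use equal masses.
>
> **Output:** $\widehat Q=\prod_{t\le d}\nu_t$.

### 2.4 Our Contributions

First, we give a guarantee for every matrix of proportions. Its exponent depends on the corank and is independent of the number of components (Theorem 3.3).

Second, for a common covariance we determine the optimal exponent of the dimension among statistical query algorithms, up to a constant factor and at every corank (Theorem 3.8).

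Third, we obtain time $(dRB/\varepsilon)^{O(R^2)}$ for a single unseparated mixture (Corollary 3.4). To our knowledge, this is the first bound that is polynomial in $d$, $B$ and $1/\varepsilon$ with an exponent polynomial in $R$.

## 3 Theory

### 3.1 Generic Analysis

**Assumption 3.1** (Bounded parameters). $G_1,\dots,G_R\in\mathcal G_B$.

**Assumption 3.2** (Heterogeneity). For an integer $1\le s\le R$ and $\sigma\in(0,1]$, one of the following holds.

(i) (Corank below $s$) $\sigma_{R-s+1}(\mathbf W)\ge\sigma$.

(ii) (Label shift) The components are partitioned into classes of size at most $s$. Each class has a fixed mixture $F_c$ of its components, and $Q^{(k)}=\sum_c\widetilde w^{(k)}_cF_c$ for $k\in S$. The matrix $(\widetilde w^{(k)}_c)$ has full column rank and least singular value at least $\sigma$.

*Remark.* Condition (i) always holds with $s=R$ and $\sigma=R^{-1/2}$, so it excludes no instance. Condition (ii) describes multimodal classes whose frequencies vary across tasks. Its corank can be close to $R$.

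**Theorem 3.3** (Main result). *Suppose Assumptions 3.1 and 3.2 hold, and let $k\in S$. Put*
$$N=\underbrace{(K/\sigma)^{C}}_{\text{cost of combining tasks}}\cdot\underbrace{(dRB/\varepsilon)^{Cs^2}}_{\text{cost of rank deficiency}}.$$
*If $n\ge N$, then for any distribution of the outlier tasks, with probability at least $0.9$, Algorithm 1 runs in time at most $N$ and returns $\widehat Q$ with*
$$\mathrm{TV}(\widehat Q,Q^{(k)})\le\varepsilon.$$
*The density $\widehat Q$ can be evaluated and sampled in time $N$. If the components share one unknown covariance, $s^2$ can be replaced by $s$.*

The algorithm is given neither $S$ nor $\mathbf W$. It succeeds whenever some set of tasks containing $k$ meets the assumptions within the budget $(s,\sigma)$. The choice $S=\{k\}$ gives a guarantee for local learning.

**Corollary 3.4** (One task). *Every mixture of $R$ members of $\mathcal G_B$ can be learned to total variation error $\varepsilon$, with probability at least $0.9$, using $(dRB/\varepsilon)^{O(R^2)}$ observations and operations.*

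Compared with Chen, Kontonis and Shah (2025), this removes $1/\varepsilon$ from the exponent and allows polynomially large $B$. Compared with the moment methods, it removes the doubly exponential dependence on $R$. The method of Bakshi et al. (2022) keeps other advantages: it outputs a Gaussian mixture, needs no bound $B$, and has sample complexity $d^{O(R)}$ for fixed $R$ and $\varepsilon$.

When the components barely overlap, the density also yields the parameters.

**Corollary 3.5** (Parameters). *In Theorem 3.3, suppose also that $w_r^{(k)}\ge\varepsilon$ for all $r$, and that $\int G_r\wedge G_{r'}\le L^{-C}$ for $r\ne r'$. With a bound $N$ of the same form, all $(w_r^{(k)},\mu_r,\Sigma_r)$ can be estimated to within $\varepsilon$, up to relabeling, with probability at least $0.8$.*

### 3.2 Proof Sketch of Theorem 3.3

A signed combination of tasks cancels all but $s$ components. The following theorem removes the rest.

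**Theorem 3.6** (Isolation). *Let $G_1,\dots,G_s\in\mathcal G_B$ and $0<\eta<1$. Put $D=s^2$, or $D=s$ if the covariances are equal. There are a set $I\subseteq[s]$ containing $1$ and an operator $\mathcal E$, of degree $O(D)$ and norm $(dBs/\eta)^{O(D)}$, such that*
$$\mathcal EG_i=0\quad(i\notin I),\qquad\|\mathcal EG_i/G_1-1\|_{L^2(G_1)}\le\eta\quad(i\in I).$$

No distance between components appears in this bound. The operator comes from Cramer's rule for a Wronskian system, whose determinant can be arbitrarily small. We divide that determinant by the Wronskians of the two groups $I$ and $[s]\setminus I$. The quotient factors exactly into terms indexed by pairs from *different* groups, so collisions within a group do no harm.

Applying $\mathcal E$ to a smoothed density amounts to weighting observations by a polynomial. Hence every significant component is close to a linear combination of the lifted labels. Write $e_a(x)=\mathbb E[\langle a,y\rangle\mid x]$.

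**Proposition 3.7.** *There is an absolute constant $C_0$ such that the following holds with $\eta=L^{-C_0}$. Let $Q=\sum_{r\le R}w_rG_r$, with $G_r\in\mathcal G_B$, be the law of $x$ given $l=k$. Suppose that for each $r$ with $w_r\ge\eta$ there is a vector $a_r$ with*
$$\|a_r\|_1\le A,\qquad\|e_{a_r}-G_r/\bar Q\|_{L^2(\bar Q)}\le\eta,\tag{2}$$
*where $A\ge2$. On independent draws of $(x,y)$, with probability at least $0.95$, Algorithm 1 takes time $(LJA)^{O(1)}$ and achieves $\mathrm{TV}(\widehat Q,Q)\le\varepsilon$.*

The algorithm never finds the vectors $a_r$. Consecutive hybrids of one Gaussian satisfy a first-order linear recursion. Boosting makes the estimates satisfy every such recursion that the true functions satisfy, and solving the recursion shows that the estimates are accurate. It is essential that $\eta$ does not depend on $A$.

### 3.3 Example 1: Gaussian Mixtures with a Common Covariance

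A *statistical query* of tolerance $\tau_0$ names a task and a function bounded by one. It receives the expectation of that function under the task, up to error $\tau_0$. Algorithm 1 uses the data only through such expectations.

**Theorem 3.8** (Lower bound). *Let $d\ge C$ and $1\le s\le R\wedge d^{1/4}$. There is a family of instances with $K=R-s+1$ tasks, no outliers, a common covariance, $B=O(s^2)$, and a fixed matrix $\mathbf W$ satisfying*
$$\sigma_{R-s+1}(\mathbf W)\ge e^{-Cs}/\sqrt R,$$
*with the following property. For every $k$, a statistical query algorithm that learns $Q^{(k)}$ to error $1/3$ with probability $1/2$ needs either a query of tolerance below $d^{-s/10}$ or at least $e^{c\sqrt d}$ queries.*

Together with Theorem 3.3, this shows that the optimal exponent of $d$ is $\Theta(1+\text{corank})$.

### 3.4 Example 2: Mixtures of Regressions

Suppose component $r$ draws covariates from a member of $\mathcal G_B$, with response $\langle\beta_r,x\rangle+N(0,\tau_r^2)$, where $\|\beta_r\|_2\le B$ and $B^{-1}\le\tau_r^2\le B$. The covariates and response are then jointly Gaussian, with parameter bound $B^{O(1)}$. Theorem 3.3 therefore learns the joint law of each task. The covariate distributions and noise levels may be unknown and may differ between components.

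## 4 Discussions

Heterogeneous proportions appear as an error term in the analysis of federated EM. For computation they are a resource: they lower the exponent from a function of $R$ to a function of the corank.

Several limitations remain. For unequal covariances we place the exponent between $\Omega(s)$ and $O(s^2)$, and do not close this gap. The output is not itself a Gaussian mixture. The dependence on $B$ is polynomial, and the constants in the exponents are too large for practical use. Finally, components that differ slightly between tasks must be counted separately, unless they differ by $O(1/N)$ in total variation.

# Appendix: Proofs

We use the following standard facts about a polynomial $p$ of degree at most $D$ on $\mathbb R^d$.

- **Hypercontractivity.** Under a Gaussian measure, $\|p\|_q\le(q-1)^{D/2}\|p\|_2$ for $q\ge2$.
- **Remez inequality** (Brudnyi and Ganzburg, 1973). If $E$ occupies at least half of a convex body $\mathcal K$, then $\sup_{\mathcal K}|p|\le(8d)^D\sup_E|p|$.
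- **Anti-concentration** (Carbery and Wright, 2001). If $p$ is affine and nonzero, then $\mathbb P(|p|\le t\|p\|_2)\le Ct$ under the uniform law on a convex body.
- **Equivalence of norms.** The coefficient norm, the $L^2(G)$ norm for $G\in\mathcal G_B$, and the supremum on a centered cube of half-side $\Gamma\ge1$ agree up to factors $(dBD\Gamma)^{O(D)}$.

Also, by Leibniz's rule, a composition of operators of total degree $D$ has norm at most $(2D)^{O(D)}$ times the product of their norms.

## A.1 Proof of Theorem 3.6

We may assume that the $G_i$ are distinct. Write $\nabla\log G_i(x)=\Theta_i\binom1x$ with $\Theta_i\in\mathbb R^{d\times(d+1)}$. We first separate two groups exactly, at the price of a polynomial factor.

**Lemma A.1.** *Let $[s]=I\sqcup I'$, and suppose $\|\Theta_i-\Theta_j\|_F\ge\delta_0$ for all $i\in I$ and $j\in I'$, where $0<\delta_0\le1$. There are a polynomial $P$ and an operator $\mathcal A$, both of degree at most $D$ and norm $(dBs/\delta_0)^{O(D)}$, with*
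$$\|P\|_{L^2(G_1)}=1,\qquad\mathcal AG_i=\mathbf 1\{i\in I\}\,PG_i\quad(i\in[s]).$$

*Proof.* The claim is trivial if a group is empty. Otherwise choose a unit vector $v$ for which the affine functions $\lambda_i=\partial_v\log G_i$ are distinct and
$$\|v^\top(\Theta_i-\Theta_j)\|_2\ge\delta_1:=\delta_0/(ds^2)\qquad(i\in I,\ j\in I').$$
A random $v$ works with positive probability. Indeed, each difference has a singular value of at least $\delta_0/\sqrt d$, and $\mathbb P(|v_1|\le t/\sqrt d)\le t$.

**(I) Part 1: Equal covariances.** The operator $\mathcal D=\partial_v+\langle\Sigma^{-1}v,x\rangle$ satisfies $\mathcal DG_i=\lambda_i(0)G_i$. Let $p$ interpolate the values $\mathbf 1\{i\in I\}$ at the nodes $\lambda_i(0)$.

Every divided difference of order $a$ is at most $(2/\delta_1)^a$ in absolute value. If its nodes lie in one group, it is zero for $a\ge1$. Otherwise apply the defining recursion to one node from each group and use induction. Newton's formula now shows that $\mathcal A=p(\mathcal D)$ and $P=1$ work.

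**(II) Part 2: A product formula.** Now allow unequal covariances. All derivatives and Wronskians are taken along $v$. List $I=\{i_1,\dots,i_{s_1}\}$ and $I'=\{j_1,\dots,j_{s_2}\}$. Define $P_{a,b}$ by
$$\mathrm{Wr}[G_{i_1},\dots,G_{i_a},G_{j_1},\dots,G_{j_b}]=P_{a,b}\,G_{i_1}\cdots G_{i_a}G_{j_1}\cdots G_{j_b},\qquad P_{0,0}=1.$$
Each $P_{a,b}$ is a polynomial of degree at most $\binom s2$. It is nonzero, because on a generic line in direction $v$ the $G_i$ are pairwise non-proportional exponentials of quadratics, and hence linearly independent analytic functions.

Put $P=P_{s_1,s_2}$. Cramer's rule for the polynomial matrix $(\partial_v^aG_i/G_i)$ gives polynomials $A_a$, of degree at most $\binom s2-a$, with
$$\sum_{a=0}^{s-1}A_a\,\partial_v^aG_i=\mathbf 1\{i\in I\}\,PG_i.\tag{3}$$
It remains to bound the $A_a$ relative to $P$.

For a list of functions $F$, Jacobi's identity reads
$$\mathrm{Wr}[F]\,\mathrm{Wr}[F,f,g]=\mathrm{Wr}\big[\mathrm{Wr}[F,f],\mathrm{Wr}[F,g]\big].$$
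It implies
$$\frac{P_{a,b}P_{a-1,b-1}}{P_{a,b-1}P_{a-1,b}}=\pm\Big(\lambda_{j_b}-\lambda_{i_a}+\partial_v\log\frac{P_{a-1,b}}{P_{a,b-1}}\Big).$$
Multiplying over $a$ and $b$, the left side telescopes:
$$\frac{P}{P_{s_1,0}P_{0,s_2}}=\pm\prod_{a=1}^{s_1}\prod_{b=1}^{s_2}\Big(\lambda_{j_b}-\lambda_{i_a}+\partial_v\log\frac{P_{a-1,b}}{P_{a,b-1}}\Big).\tag{4}$$

**(III) Part 3: Good points.** Put $\delta_2=c\delta_1/s^2$, $\varrho=s^2/\delta_2$ and $\Gamma=8s^4\varrho$. Let $\mathcal K$ be a centered cube of half-side $\Gamma$ with one axis along $v$. Call $x\in\mathcal K$ *good* if

- $|\lambda_i(x)-\lambda_j(x)|\ge2\delta_2$ for all $i\in I$ and $j\in I'$;
- no polynomial $z\mapsto P_{a,b}(x+zv)$ has a complex zero with $|z|<\varrho$.

By anti-concentration, the first condition fails on at most a quarter of $\mathcal K$. On almost every line in direction $v$, the $P_{a,b}$ have at most $2s^4$ zeros in total. So the second condition also fails on at most a quarter.

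At a good point, $|\partial_v\log P_{a,b}|\le s^2/(2\varrho)=\delta_2/2$. Every factor in (4) therefore has absolute value at least $\delta_2$, and
$$\Big|\frac{P}{P_{s_1,0}P_{0,s_2}}(x)\Big|\ge\delta_2^{s^2}.\tag{5}$$

**(IV) Part 4: A bounded basis.** Fix a good $x$, and restrict all functions to the line $x+zv$. Let $V$ and $V'$ be the spans of the two groups. By the Frobenius–Pólya factorization (Pólya, 1922), $V$ is the kernel of
$$(\partial-\chi_{s_1})\cdots(\partial-\chi_1),\qquad\chi_a=\lambda_{i_a}+\partial\log(P_{a,0}/P_{a-1,0}).$$
On $|z|\le1$, the $\chi_a$ are holomorphic and bounded by $H=(dB\Gamma)^{O(1)}$.

Choose the basis of $V$ whose Wronskian matrix at $z=0$ is the identity. For a member $f$ of this basis, put $u_0=f$ and $u_a=(\partial-\chi_a)u_{a-1}$.

For $a<s_1$, the value $u_a(0)$ is unchanged if we replace $f$ by its Taylor polynomial of degree $s_1-1$. That polynomial is bounded by one on the unit disc. Cauchy's estimate on discs whose radii shrink by $1/s$ then gives $|u_a(0)|\le(s+H)^s$.

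The vector $(u_0,\dots,u_{s_1-1})$ solves a bidiagonal linear system of norm at most $H+1$. By Grönwall's inequality, it grows by at most a factor $e$ on $|z|\le1/(H+1)$. Cauchy's estimate gives $|f^{(a)}(0)|\le(sH)^{O(s)}$ for all $a<s$. The same argument applies to $V'$.

Let $\mathbf M$ be the $s\times s$ Wronskian matrix of these two bases together. Its entries are at most $(sH)^{O(s)}$ in absolute value. By a change of basis, $|\det\mathbf M|$ is the left side of (5). Hence
$$\|\mathbf M^{-1}\|\le(sH/\delta_2)^{O(s^2)}.$$

By (3), the row vector $(A_a(x)/P(x))_a$ maps the derivatives of $f\in V$ to $f(0)$, and those of $f\in V'$ to zero. It is therefore the first row of $\mathbf M^{-1}$. Thus
$$|A_a|\le(dBs/\delta_0)^{O(s^2)}|P|$$
on at least half of $\mathcal K$. The Remez inequality and the equivalence of norms turn this into a bound on coefficients. Dividing (3) by $\|P\|_{L^2(G_1)}$ completes the proof. ∎

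We now remove the factor $P$. Join $i$ and $j$ when $\|\Theta_i-\Theta_j\|_F<\delta_0$, and let $I$ be the connected component of $1$. Lemma A.1 applies to this partition. Below, norms and means are taken under $G_1$.

For $i\in I$ we have $\|\Theta_i-\Theta_1\|_F\le s\delta_0$. So $q=\log(G_i/G_1)$ is a quadratic polynomial with $\|q\|_2\le(dB)^{O(1)}s\delta_0$. Choose $\delta_0=(\eta/dBs)^{O(1)}$ so that $\|q\|_2\le\eta_1:=c\eta/D$.

Let $\mathcal Nf=-\nabla\cdot(\Sigma_1\nabla f+(x-\mu_1)f)$. If $p$ belongs to the Hermite space of degree $m$ for $G_1$, then $\mathcal N(pG_1)=mpG_1$. Define
$$\Pi=\prod_{a=1}^{4D}(1-\mathcal N/a),\qquad\mathcal Ef=\Pi(P\,\mathcal Af).$$
The multiplier of $\Pi$ is $1$ in degree zero and $0$ in degrees $1,\dots,4D$. In every degree $m$ it is at most $2^m$ in absolute value.

The operator $\mathcal E$ has the required degree and norm, and it annihilates $G_i$ for $i\notin I$. For $i\in I$,
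$$\mathcal EG_i=\sum_{j\ge0}\Pi\big(P^2q^jG_1/j!\big),$$
since the exponential series converges locally uniformly with all its derivatives. Divide by $G_1$. The term $j=0$ equals $\mathbb EP^2=1$.

For $1\le j\le D$, the term is the constant $\mathbb E[P^2q^j]/j!$. Hölder's inequality and hypercontractivity bound it by
$$\|P\|_{2+2/D}^2\,\|q\|_{j(D+1)}^j/j!\le e^2\big(e(D+1)\eta_1\big)^j.$$
For $j>D$, the term has $L^2$ norm at most
$$2^{2D+2j}\|P\|_8^2\,\|q\|_{4j}^j/j!\le28^D(16e\eta_1)^j\le(1300\eta_1)^j.$$
The terms with $j\ge1$ sum to $O(D\eta_1)\le\eta$. ∎

## A.2 Proof of Proposition 3.7

Under $G\in\mathcal G_B$, the conditional law of $x_u$ given $x_{<u}$ is $N(m_u,\tau_u^2)$. Here $m_u$ is affine with slope of norm at most $B$, and $B^{-1}\le\tau_u^2\le B$. Choose the parameters in the following order.

1. Put $\kappa=c\varepsilon/d$.
2. Take $b_0$ so that every $G\in\mathcal G_B$ gives mass at least $1-\kappa^2$ to $[-b_0,b_0]^d$. Call this set, and its coordinate projections, the *small box*.
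3. Take $b\ge2(B\vee b_0)$ so that $|m_u|\le b/2$ on the small box, for all such $G$.
4. Take $\Delta\le\kappa/(bB)$, and put $\zeta=c\kappa^2\Delta/(bd)$ and $\omega=\zeta^6/R$.
5. Take $M=L^{O(1)}$ so large that each fixed polynomial below in $L$, the preceding parameters and their reciprocals is at most $M^{0.01}$.
6. Take $\eta\le M^{-3}$ and $\delta=M^{-7}A^{-2}$.

All of these except $\delta$ can be taken between $L^{-O(1)}$ and $L^{O(1)}$. Note that $T\le2dM$. In this section $\|\cdot\|$ is the $L^2(\pi)$ norm, and $f_i=(f_{i,j})_j$.

A *relation* is an expression $\mathcal R(f)=\sum c_{i,j,\phi}\,\phi f_{i,j}$, where $\phi$ ranges over the features.

**Lemma A.2.** *With probability at least $1-1/(100d)$, steps 2 and 3 stop after $(LJA)^{O(1)}$ updates and draws. At that point $\nu(\widehat f_{0,1}<\zeta)\le2\zeta$, and every relation with $\|c\|_1\le4A/\kappa$ satisfies*
$$\|\mathcal R(\widehat f)\|\le\|\mathcal R(f)\|+M^{-2}.$$

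*Proof.* If the estimates are accurate, each update decreases $\sum\|f_{i,j}-\widehat f_{i,j}\|^2$ by at least $\delta^2/4$, since clipping cannot increase it. The initial value is at most $9T^2(T+1)J$. This bounds the number of updates. Hoeffding's inequality and a union bound make all the estimates accurate.

At termination, every test has correlation at most $\delta$ with every $f_{i,j}-\widehat f_{i,j}$. Since $f_{0,1}=d\nu/d\pi$, the indicator test gives $\nu(\widehat f_{0,1}<\zeta)\le\zeta+\delta$. Expanding $\langle\mathcal R(\widehat f),\mathcal R(\widehat f)-\mathcal R(f)\rangle$ into the other tests gives
$$\|\mathcal R(\widehat f)\|^2\le\|\mathcal R(\widehat f)\|\,\|\mathcal R(f)\|+3T\delta\|c\|_1^2.$$
The last term is at most $M^{-4}$. ∎

**Lemma A.3.** *On the event of Lemma A.2, whatever the earlier histograms are,*
$$\nu\big(x_{<t}\text{ lies in the small box and }|\widehat\rho-Q_{\le t}/\nu|>\zeta\big)\le C\zeta.$$

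*Proof.* **(I) Part 1: The recursion for one component.** Fix $r$ with $w_r\ge\omega$, and write $G=G_r$ and $a=a_r$. Let $g_{u,\theta}$ be the density of $N(\theta m_u,\ \theta^2\tau_u^2+(1-\theta^2)b^2)$. If $i$ corresponds to $(u,\theta)$, then
$$G^{[i]}=G_{<u}\;g_{u,\theta}\prod_{u'>u}\nu_{u'}.$$
Also $G^{[0]}=\nu$ and $G^{[T]}=G_{\le t}$. Put $\ell_i=G^{[i]}/G^{[i-1]}$.

If $\theta=0$, then $\ell_i=\gamma/\nu_u$, and we set $\widetilde\ell_i=\ell_i$. Otherwise $\log\ell_i$ is a quadratic polynomial with coefficient norm at most $(dbB)^{O(1)}/M$, and we set $\widetilde\ell_i=(1+\log\ell_i)\mathbf 1_{\mathcal B}$. In both cases $\widetilde\ell_i$ is a combination of features with coefficient norm at most $2/\kappa$, and
$$|\widetilde\ell_i/\ell_i-1|\le M^{-1.8}\quad\text{on }\mathcal B.\tag{6}$$
Gaussian tail bounds give $G^{[i]}(\mathcal B^c)\le M^{-10}$ for every $i$.

Let $q_i=dG^{[i]}/d\pi$. Since $G\le2\bar Q/\omega$, we have $q_i\le6T/\omega$. Therefore
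$$\|q_i-\widetilde\ell_iq_{i-1}\|\le2\sqrt{6T/\omega}\,M^{-1.8}.$$
Next, $\langle a,f_i\rangle-q_i$ equals $d\bar Q^{[i]}/d\pi$ times the conditional expectation of $e_a-G/\bar Q$ given $\mathcal C_i(x)$. So (2) gives $\|\langle a,f_i\rangle-q_i\|\le\sqrt{3T}\,\eta$.

Put $\widehat q_i=\langle a,\widehat f_i\rangle$, and define the residuals
$$E_0=\widehat q_0-\widehat f_{0,1},\qquad E_i=\widehat q_i-\widetilde\ell_i\widehat q_{i-1}\quad(i\ge1).$$
These are relations evaluated at $\widehat f$. Since $q_0=f_{0,1}$, the preceding bounds and Lemma A.2 give $\|E_i\|\le M^{-1.2}$ for all $i\ge0$.

**(II) Part 2: Solving the recursion.** Pointwise,
$$\widehat q_T=\widehat f_{0,1}\prod_{i=1}^T\widetilde\ell_i+\sum_{i=0}^TE_i\prod_{i'>i}\widetilde\ell_{i'}.\tag{7}$$
By (6), on $\mathcal B$ the product over $i'>i$ equals $(1\pm4dM^{-0.8})\,G^{[T]}/G^{[i]}$.

Put $Z_u=\prod_{u'>u}g_{u',1}/\nu_{u'}$, which has mean one under $\nu$. The ratio $G^{[T]}/G^{[i]}$ is $Z_0$ for $i=0$, and $Z_ug_{u,1}/g_{u,\theta}$ otherwise. If $x_{<t}$ lies in the small box and $\theta<1$, maximizing over $x_u$ gives
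$$\frac{g_{u,1}}{g_{u,\theta}}\le\frac b{\tau_u}\exp\frac{(1-\theta)^2m_u^2}{2(1-\theta^2)(b^2-\tau_u^2)}\le2b\sqrt B.$$

Now use $\nu\le3\pi$, Markov's inequality and Lemma A.2. Outside a set of $\nu$-measure $3\zeta$, simultaneously for all $r$ with $w_r\ge\omega$,
$$x\in\mathcal B,\qquad\widehat f_{0,1}\ge\zeta,\qquad\max_uZ_u\le M^{0.05},\qquad\sum_i|E_i|\le M^{-0.15}.$$
At such points with $x_{<t}$ in the small box, (7) yields
$$\Big|\frac{\widehat q_T}{\widehat f_{0,1}}-\frac{G_{\le t}}\nu\Big|\le4dM^{-0.75}+\frac{4b\sqrt B}{\zeta}M^{-0.1}\le\frac\zeta4.\tag{8}$$

**(III) Part 3: Summing the components.** The part $Q'=\sum_{w_r<\omega}w_rG_r$ has mass at most $\zeta^6$, and $Q'\le2\bar Q$. Since $\bar Q^{[T]}\le3\pi$, the relation
$$f_{T,2}/p_k-\sum_{w_r\ge\omega}w_r\langle a_r,f_T\rangle$$
has norm $O(\zeta^3)$. By Lemma A.2, the same holds at $\widehat f$. So outside a set of $\nu$-measure $O(\zeta)$, its value at $\widehat f$ is at most $\zeta^2/4$ in absolute value, and $Q'_{\le t}/\nu\le\zeta/4$. Divide by $\widehat f_{0,1}\ge\zeta$ and apply (8). ∎

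We now prove the proposition. At stage $t$, let $\nu_{<t}=\prod_{u<t}\nu_u$. Call a prefix $x'$ *regular* if it lies in the small box and

- $\lambda:=Q_{<t}(x')/\nu_{<t}(x')\ge\kappa$;
- $Q(|x_t|>b_0\mid x')\le\kappa$;
- $|\widehat\rho-Q_{\le t}/\nu|\le\zeta$ at every point $(x',z_c)$.

Under $Q_{<t}\wedge\nu_{<t}$, leaving the box or violating one of the first two conditions has mass at most $3\kappa$. The uniform density on a cell is at most $(Cb/\Delta)\gamma$. By Lemma A.3, the prefixes in the box that violate the last condition have expected mass $O(b\zeta/\Delta)$ over the choice of the $z_c$. This mass is at most $\kappa$ with probability $1-1/(100d)$.

At a regular prefix,
$$\big|\widehat\rho(x',z_c)_+\gamma(z_c)/\lambda-Q(z_c\mid x')\big|\le\zeta/\kappa.$$
Moreover, $\log Q(\cdot\mid x')$ is $bB$-Lipschitz on $[-b_0,b_0]$. Hence the step function with values $\widehat\rho_+\gamma/\lambda$ is within $O(\kappa)$ of $Q(\cdot\mid x')$ in $L^1$. Normalizing it and mixing in $\kappa\gamma$ preserves this bound.

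Couple $Q$ and $\widehat Q$ maximally, one coordinate at a time. The prefixes on which they still agree have sub-density at most $Q_{<t}\wedge\nu_{<t}$. The first disagreement therefore occurs at step $t$ with probability $O(\kappa)$. Summing over $t$ gives $\mathrm{TV}(\widehat Q,Q)\le\varepsilon$.

It remains to bound the cost of evaluation. Each update adds $O(1)$ gates to a circuit whose inputs are the features. At $(x_{<t},z_c)$, the features need only the numbers $\nu_u(x_u\mid x_{<u})$ for $u<t$. These do not depend on $c$, so they are computed once and stored. The costs of the stages therefore add, and evaluation and sampling take time $(LJA)^{O(1)}$. ∎

## A.3 Proof of Theorem 3.3

Take $h^2=\varepsilon/(2dB)$. By Pinsker's inequality, adding $h\xi$ changes each component by at most $\varepsilon/2$ in total variation. The smoothed components lie in $\mathcal G_{2B}$, and equal covariances stay equal. Replacing $(B,\varepsilon)$ by $(2B,\varepsilon/2)$, we let $G_r$ and $Q^{(l)}$ denote the smoothed densities.

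Condition on the outlier data. Draws from an outlier task are then independent draws from its empirical distribution. Suppose for now that draws from tasks in $S$ are fresh observations. We verify (2) for a component $r$ with $w^{(k)}_r\ge\eta$.

**(I) Part 1: Cancelling all but $s$ components.** Put $\vartheta=\eta/20$ and $\sigma'=\sigma\wedge(\vartheta/\sqrt R)$. We claim that some $u=\mathbf W^\top\alpha$ has at most $s$ nonzero entries and satisfies
$$\|\alpha\|_2\le3/\sigma',\qquad\|u\|_1\le3,\qquad\sum_{i\in I}u_i\ge\eta/2\ \text{ for every }I\ni r.\tag{9}$$

Under Assumption 3.2(ii), take the restriction of $w^{(k)}$ to the class of $r$.

Under Assumption 3.2(i), let $U$ be the span of the right singular vectors of $\mathbf W$ with singular values at least $\sigma'$. It has codimension at most $s-1$. The projection $w'$ of $w^{(k)}$ onto $U$ satisfies $\|w'-w^{(k)}\|_1\le\sqrt R\sigma'\le\vartheta$. Consider the linear program
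$$\min\ \|u^+\|_1+\|u^-\|_1/\vartheta\quad\text{subject to}\quad u^\pm\ge0,\quad u=u^+-u^-\in U,\quad u_r=w'_r.$$
The point $w'$ is feasible with value at most $3$. There are at most $s$ equality constraints, so a basic optimal solution has at most $s$ nonzero entries. It satisfies $\|u\|_1\le3$, $\|u^-\|_1\le3\vartheta$ and $u_r\ge\eta-\vartheta$. Since $u\in U$, (9) follows.

**(II) Part 2: Isolating the component.** Apply Theorem 3.6 to the support of $u$, with $G_r$ listed first and accuracy $\eta^3/100$. Divide the resulting operator by $\sum_{i\in I}u_i$, and call the result $\mathcal E$. It has degree $O(D)$ and norm $L^{O(D)}$. For $F=\sum_{l\in S}\alpha_lQ^{(l)}=\sum_iu_iG_i$, (9) gives
$$\|\mathcal EF/G_r-1\|_{L^2(G_r)}\le0.06\,\eta^2.$$
Since $G_r\le2\bar Q/\eta$, this implies
$$\|(\mathcal EF-G_r)/\bar Q\|_{L^2(\bar Q)}\le\eta/2.\tag{10}$$

**(III) Part 3: Realizing the operator by labels.** Differentiating the Gaussian smoothing kernel gives, for each multi-index $\beta$,
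$$\partial^\beta Q^{(l)}(x)=Q^{(l)}(x)\,\mathbb E\big[(-h)^{-|\beta|}\mathrm{He}_\beta(\xi)\mid x,l\big],$$
where $\mathrm{He}_\beta$ is a Hermite polynomial. So there is a polynomial $\Psi(x,\xi)$, of degree $O(D)$ and norm $L^{O(D)}$, with $\mathcal EQ^{(l)}=Q^{(l)}\,\mathbb E[\Psi\mid x,l]$ for all $l\in S$. The random variable
$$Y=\mathbf 1\{l\in S\}\,(\alpha_l/p_l)\,\Psi(x,\xi)$$
therefore satisfies $\mathbb E[Y\mid x]=\mathcal EF/\bar Q$. It also satisfies $\|Y\|_4\le(K/\sigma)L^{O(D)}$.

Take $b_*=L^C\log(2K/\sigma)$. Recall that $D\le R^2\le L^2$ and that $Y$ vanishes on outlier tasks. Gaussian tails and the Cauchy–Schwarz inequality give $\|Y\mathbf 1\{\|z\|_\infty>1\}\|_2\le\eta/2$. The truncated variable equals $\langle a_r,y\rangle$ for a vector with
$$\|a_r\|_1\le(K/\sigma)^{O(1)}(Lb_*)^{O(D)}\le(K/\sigma)^{O(1)}L^{O(D)}=:A.$$
Here we used $(\log t)^m\le m!\,t$ for $t\ge1$. Together with (10), this proves (2).

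**(IV) Part 4: Conclusion.** There are $J\le KL^{O(D)}$ labels. By Proposition 3.7, the algorithm succeeds with probability $0.95$ using $N_0=(K/\sigma)^{O(1)}L^{O(D)}$ operations and draws.

If $n\ge100N_0^2$, the first $N_0$ draws repeat an observation with probability at most $0.01$. Until a repetition occurs, the actual run can be coupled exactly with the run on fresh observations. Taking $N=100N_0^2$ proves the theorem. Corollary 3.4 is the case $K=1$, $s=R$, $\sigma=R^{-1/2}$. ∎

## A.4 Proof of Corollary 3.5

Let $\varepsilon_1=L^{-C}$ bound the overlaps, and run Algorithm 1 with accuracy $\varepsilon_1$. Write $w_r=w_r^{(k)}$. For $0<t\le1$ and $r'\ne r$, we have $G_r(G_{r'}>tG_r)\le\varepsilon_1/t$. Combined with Markov's inequality for $|\widehat Q-Q^{(k)}|$, this shows that the set
$$E_r=\big\{|\widehat Q/(w_rG_r)-1|>\sqrt{\varepsilon_1}\big\}$$
satisfies $G_r(E_r)\le6R^2\sqrt{\varepsilon_1}/\varepsilon$.

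Task $k$ takes $\lceil\varepsilon^{-1}\log(100R)\rceil$ held-out observations. With probability $0.99$, every component is represented among them. Around each observation $x$, interpolate $\log\widehat Q$ by a quadratic at the points
$$x+B^{-1/2}(\mathbf e_i+\mathbf e_j),\qquad0\le i\le j\le d,$$
where $\mathbf e_0=0$ and the other $\mathbf e_i$ are the coordinate vectors.

If $x\sim G_r$, the law of each such point has likelihood ratio of $L^2(G_r)$ norm at most $e^2$. The point therefore lies in $E_r$ with probability at most $e^2\sqrt{G_r(E_r)}$. For large $C$, with probability $0.99$, all the points avoid their sets $E_r$ and have norm $L^{O(1)}$.

Each interpolant then matches the coefficients of $\log(w_rG_r)$ to within $L^{O(1)}\sqrt{\varepsilon_1}$, with an exponent independent of $C$. It determines $(w_r,\mu_r,\Sigma_r)$ to the same order. Distinct components have parameter distance at least $L^{-O(1)}$, so duplicate estimates can be merged. ∎

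## A.5 Proof of Theorem 3.8

Let $h_a$ be the orthonormal Hermite polynomials. Cramér's inequality states that $|h_a(t)|\le1.1e^{t^2/4}$. Let $t_1,\dots,t_s$ and $\lambda_1,\dots,\lambda_s>0$ be the nodes and weights of Gauss–Hermite quadrature. Then $|t_j|\le2\sqrt s$, and the Lagrange polynomials of the nodes are
$$\Lambda_j(t)=\lambda_j\sum_{a<s}h_a(t_j)h_a(t).$$
In particular, $|\Lambda_j|\le e^{Cs}\lambda_j$ on $[-1,1]$.

**(I) Part 1: The proportions.** Choose further distinct nodes $t_{s+1},\dots,t_R\in[-1,1]$, and put $\vartheta=e^{-Cs}/100$. One task has proportions $\lambda=(\lambda_1,\dots,\lambda_s,0,\dots,0)$. For each $r>s$, another task has proportions
$$\lambda+\vartheta\Big(\mathbf e_r-\sum_{j\le s}\Lambda_j(t_r)\mathbf e_j\Big).$$
These are probability vectors. Each satisfies $\sum_rw_rh_a(t_r)=0$ for $1\le a<s$.

If $u=\mathbf W^\top\alpha$, the coefficient of the task indexed by $r>s$ is $u_r/\vartheta$, and $\sum_l\alpha_l=\sum_ru_r$. Hence $\sigma_{R-s+1}(\mathbf W)\ge\vartheta/(3\sqrt R)$.

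**(II) Part 2: The components.** Put $\tau=1/(60s)$ and $\varrho=\sqrt{1-\tau^2}$. For a unit vector $v$, let
$$G_r=N(\varrho t_rv,\ I-\varrho^2vv^\top).$$
Let $Q_v$ be the density of any one task, and let $\varphi=N(0,I)$. Mehler's formula gives
$$Q_v/\varphi-1=\sum_{a\ge s}c_ah_a(\langle v,x\rangle),\qquad c_a=\varrho^a\sum_rw_rh_a(t_r),\qquad\sum_ac_a^2\le\Xi:=e^{Cs}.$$

Choose a set $\mathcal V$ of $e^{c\sqrt d}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. For distinct $v,v'\in\mathcal V$, the displayed functions have inner product at most $\Xi d^{-s/4}$ in $L^2(\varphi)$.

The set $\{\min_{j\le s}|\langle v,x\rangle-\varrho t_j|\le3\tau\}$ has $Q_v$-probability at least $0.98$. Its $Q_{v'}$-probability is at most $6s\tau=0.1$, because $\langle v,x\rangle$ has density at most one under $Q_{v'}$. So no hypothesis is within $1/3$ of both $Q_v$ and $Q_{v'}$.

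**(III) Part 3: The queries.** Put $\tau_0^2=2\Xi d^{-s/4}$, so that $\tau_0\le d^{-s/10}$ for large $d$. Fix a query, and suppose its expectation under $Q_v$ exceeds its expectation under $\varphi$ by more than $\tau_0$ for $m$ vectors $v$. The Cauchy–Schwarz inequality gives
$$m^2\tau_0^2\le m\Xi+m^2\Xi d^{-s/4},$$
so $m\le d^{s/4}$. The same bound holds for deviations of the other sign.

Fix the algorithm's randomness, and answer its $q$ queries by their expectations under $\varphi$. These answers are valid for all but $2qd^{s/4}$ vectors in $\mathcal V$. Among the remaining vectors, the output is correct for at most one. For a uniformly random $v\in\mathcal V$, the success probability is therefore at most $(1+2qd^{s/4})/|\mathcal V|$. Since $s\le d^{1/4}$, success probability $1/2$ requires $q\ge e^{c'\sqrt d}$. ∎
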